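# Robustness and Privacy Are Computationally Equivalent in Low-Dimensional and Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse-sensitivity mechanism turns any robust estimator into a differentially private one with the same sample size and comparable error, but it takes exponential time. Asi, Ullman and Zakynthinou (ICML 2023) asked under which conditions such a transformation can be both efficient and optimal.

We give a polynomial-time black-box transformation for every task that is covered by polynomially many convex sets of distributions, on each of which the statistic is nearly constant. This includes all Lipschitz parametric models of constant dimension, semiparametric mixture models, and low-dimensional linear statistics over arbitrary convex models. The records may be high-dimensional and their likelihood intractable. The transformation uses a public table, which can be supplied as advice or computed from a simulator of the model. At inverse-polynomial failure probability, it preserves the sample size and multiplies the error by at most 7.

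For these tasks, efficient $\varepsilon$-private estimation is therefore equivalent to efficient estimation under about $1/\varepsilon$ corruptions. We show that black-box transformations need some access to the model, and that with a simulator their running time must grow with the size of the cover. For linear statistics we remove all logarithmic factors and extend the equivalence to local privacy.

## 1 Introduction

A *differentially private* (DP) estimator [DMNS06] has nearly the same output distribution when one record changes. A *robust* estimator stays accurate when a $\tau$ fraction of its records is corrupted. Dwork and Lei [DL09] drew attention to the resemblance between the two requirements.

Asi, Ullman and Zakynthinou [AUZ23] and Hopkins, Kamath, Majid and Narayanan [HKMN23] made this resemblance quantitative. They showed that a robust estimator of a $d$-dimensional statistic yields an $\varepsilon$-DP estimator on the same $n$ records, with comparable error, once $\tau\gtrsim d/(n\varepsilon)$ up to logarithms. It follows that the optimal private and robust errors essentially agree in constant dimension [AUZ23].

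This equivalence ignores computation. The mechanism behind it must know how many records have to change before the estimator returns a given value. For a black box, that requires a search over corrupted datasets. Subsample-and-aggregate [NRS07] avoids the search, but multiplies the sample size by $1/\varepsilon$.

Even with a single unknown real parameter, these results allow a task to have a fast robust estimator while every fast private estimator is much worse. The paper [AUZ23] closes by asking for conditions under which a transformation can be efficient and optimal at once. We give such a condition.

### 1.1 Our Contributions

A task consists of a model $\mathcal P$, which is a set of distributions on $\mathcal X=\{0,1\}^b$, and a statistic $\mu$ from $\mathcal P$ to a normed space. We need only Huber's classical form of robustness.

**Definition 1.1 (Robust and private estimators).** An estimator $\mathcal A$ on $n$ records is *$(\tau,\beta,\alpha)$-robust* if, for every $P\in\mathcal P$ and every distribution $C$,
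$$\Pr_{S\sim((1-\tau)P+\tau C)^n}\big[\|\mathcal A(S)-\mu(P)\|>\alpha\big]\le\beta .$$
It is *$(\varepsilon,\beta,\alpha)$-private* if it is $\varepsilon$-DP and this bound holds for $\tau=0$.

The definition of robustness in [AUZ23] is stronger. By a Chernoff bound, an estimator that tolerates $2\tau n$ adversarial replacements with failure probability $\beta$ is $(\tau,\beta+e^{-\tau n/3},\alpha)$-robust in our sense.

**Definition 1.2 (Convex cover).** A *convex $(\alpha,\tau)$-cover* of size $N$ consists of nonempty convex sets $\mathcal P_1,\dots,\mathcal P_N\subseteq\mathcal P$ and points $\mu_1,\dots,\mu_N$ such that:

- $\|\mu(P)-\mu_j\|\le\alpha$ for all $P\in\mathcal P_j$;
- every $P\in\mathcal P$ is within total variation distance $\tau/16$ of a member of some $\mathcal P_j$.

A model with few parameters has a small cover by singletons. A single convex piece can also absorb a nuisance parameter of any dimension, such as an unknown mixing distribution. Section 6 gives examples. The definition places no restriction on the records, and the robust estimator may be the only known efficient way to extract information from them.

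**An efficient transformation.** Our main result is the following.

**Theorem 1.3 (Informal, Theorem 3.3).** *Let $\mathcal A$ be $(\tau,\beta,\alpha)$-robust on $n$ records, for a task with a convex cover of size $N$. If*
$$\tau\gtrsim\frac{\log N+\log(1/\beta)}{n\varepsilon},$$
*then there is an $(\varepsilon,O(N\sqrt\beta),7\alpha)$-private estimator on $n$ records. It runs in time $\mathrm{poly}(n,b,N,1/\beta)$, given black-box access to $\mathcal A$ and a public table. If each piece is the convex hull of polynomially many distributions that can be sampled, the table can be computed in polynomial time.*

When $\beta$ is only a small constant, the same construction reaches failure probability $\eta$ with $O\big((n+\frac1{\tau\varepsilon})\log\frac N\eta\big)$ records. The cost of privacy is then additive.

The black box is never run on the private dataset. Each call contains one private record and $n-1$ public ones, and the answers determine a bounded score for that record. We show that sums of such scores separate the pieces of the cover about as robustly as $\mathcal A$ does. A sum of bounded scores has known sensitivity, so no search is needed.

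**A computational equivalence.** A private estimator is already robust, with no change to its code. For tasks with a polynomial-size cover, polynomial-size circuits therefore achieve essentially the same error under $\varepsilon$-DP as under contamination $\tau\approx\log(n)/(n\varepsilon)$ (Corollary 4.1). This holds even when efficient estimators are far worse than unrestricted ones.

**The role of the assumptions.** A black-box transformation that has no access to the model, or that makes far fewer than $N$ calls to $\mathcal A$ and the simulators, must multiply the sample size by nearly $1/\varepsilon$ (Proposition 4.3).

**Linear statistics.** For a real linear statistic on a convex model, every robust estimator can be replaced by the average of one function whose range has length $4\alpha/\tau$ (Theorem 5.1). This gives equivalences up to absolute constants, at $\tau\asymp1/(n\varepsilon)$ for central privacy and at $\tau\asymp1/(\varepsilon\sqrt n)$ for local privacy. It also gives an efficient transformation in any dimension for $\ell_\infty$ error.

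### 1.2 Related Work

**Efficient transformations.** Hopkins et al. [HKMN23] and Kothari, Manurangsi and Velingker [KMV22] obtain efficient private algorithms from robust estimators given by suitable convex relaxations. For arbitrary black boxes, Linder et al. [LRSS25] and Steinke and Steinke [SS25] improve on subsample-and-aggregate using exponentially many calls, and prove corresponding lower bounds. Proposition 4.3 adapts their hidden-set argument to robust estimators with simulators. Brown et al. [BLMS26] trade time for samples when the statistic is monotone. The direction from privacy to robustness is standard [DL09, GH22, AUZ23].

**Tests and linear estimators.** Huber [Hub65] showed that clipped likelihood ratios give optimal robust tests, and we use his least favorable pairs. Canonne et al. [CKMSU19] proved the private analogue; see also [VPJ26]. Building estimators from tests between convex sets is the method of Le Cam and Birgé [Bir83], and our selection step follows private hypothesis selection [BKSW19]. The duality in Section 5 is modeled on Juditsky and Nemirovski [JN09]. Rohde and Steinberger [RS20] found the locally private rates for linear statistics. These constructions work with the densities of the model, which we cannot evaluate.

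**Multicalibration.** Marcussen, Putterman and Vadhan [MPV25] used multicalibration [HKRR18] to characterize, in terms of a partition of the domain, how well small circuits distinguish two product distributions. This is the closest antecedent of Lemma 3.1. Our split-and-merge procedure is a form of boosting with branching programs [MM02]. We interleave it with Huber's construction, so that the learned score inherits the contamination level of the black box.

### 1.3 Organization

Section 2 gives background, and Section 3 proves the two transformations. Section 4 derives the equivalence and the lower bound. Section 5 treats linear statistics, Section 6 gives examples, and Section 7 lists open questions.

## 2 Preliminaries and Background

**Additional notation.** Logarithms are natural, and $\mathrm{TV}$ is total variation distance. For a function $f$ and a signed measure $\nu$, we write $\langle f,\nu\rangle=\sum_xf(x)\nu(x)$. Throughout, $\varepsilon\in(0,1]$ and $\tau\in(0,1/2]$.

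### 2.1 Differential Privacy

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S')\in E]\le e^\varepsilon\Pr[\mathcal M(S)\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one record. It is $\varepsilon$-DP if $\delta=0$. If $S$ and $S'$ differ in at most $k$ records, iterating the definition gives
$$\Pr[\mathcal M(S')\in E]\le e^{\varepsilon k}\big(\Pr[\mathcal M(S)\in E]+\delta/\varepsilon\big).\tag{1}$$

Suppose that each cost $c_j(S)$ changes by at most 1 when one record changes. The *exponential mechanism* selects $j$ with probability proportional to $e^{-\varepsilon c_j(S)/2}$, and it is $\varepsilon$-DP [MT07].

### 2.2 Computational Model

We treat the coins of $\mathcal A$ as an input, so they can be fixed and reused. A *simulator* for $P$ returns independent samples from $P$. Calls to $\mathcal A$, simulator calls, norm evaluations and elementary operations on reals each count as one step. *Advice* may depend on the task and on $\mathcal A$, but not on the data or on the unknown $P$.

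An estimator is *efficient* if it runs in polynomial time with polynomial advice, including the time spent inside its subroutines. Real arithmetic is only a convenience. Rounding our tables to polynomial precision, and mixing the final selection with a little of the uniform distribution before rounding its probabilities, changes only constants.

### 2.3 Scores

A *score* is a function $\psi:\mathcal X\to\mathbb R$ together with declared bounds $\psi^-\le\psi(x)\le\psi^+$. Scores are averaged and shifted together with their bounds, and $-\psi$ has bounds $-\psi^+$ and $-\psi^-$. Define
$$\Lambda_P(\psi)=\log\Big((1-\tau)\,\mathbb E_Pe^{\psi}+\tau e^{\psi^+}\Big).$$

As a function of $(\psi,\psi^+)$, this is convex and 1-Lipschitz in the supremum norm. The quantity $e^{\Lambda_P(\psi)}$ is affine in $P$, so $\Lambda_P(\psi)$ is concave in $P$. Concavity of the logarithm gives
$$\Lambda_P(\psi)\ge(1-\tau)\log\mathbb E_Pe^\psi+\tau\psi^+\ge\log\mathbb E_Pe^\psi.\tag{2}$$
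Adding the first inequality for $\psi$ and for $-\psi$, and using $\log\mathbb E_Pe^{\pm\psi}\ge\pm\mathbb E_P\psi$, gives
$$\Lambda_P(\psi)+\Lambda_P(-\psi)\ge\tau(\psi^+-\psi^-).\tag{3}$$

We also use the regret bound for follow-the-regularized-leader with the entropic regularizer.

**Fact 2.1 (see [Sha12]).** *Let $\mathcal W$ be a closed convex set of distributions on $K$ points. There is a rule that chooses $w_t\in\mathcal W$ from $g_1,\dots,g_{t-1}$ such that, for all $g_1,\dots,g_s\in[0,B]^K$,*
$$\max_{w\in\mathcal W}\frac1s\sum_t\langle g_t,w\rangle\le\frac1s\sum_t\langle g_t,w_t\rangle+2B\sqrt{\frac{\log K}s}.$$
*When $\mathcal W$ is the whole simplex, the rule is multiplicative weights.*

## 3 Transformations between Robust and Private Algorithms

We first turn a robust test between two distributions into a score. We then extend this to two convex sets and assemble the estimator. Sections 3.1–3.3 assume $0<\beta\le1/64$.

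Say that a possibly randomized test $T:\mathcal X^n\to\{0,1\}$ *separates* $P$ from $Q$ if, for every distribution $C$:

- it outputs 1 with probability at most $\beta$ on $((1-\tau)P+\tau C)^n$;
- it outputs 0 with probability at most $\beta$ on $((1-\tau)Q+\tau C)^n$.

A *restriction* of $T$ is a function $\mathcal X\to\{0,1\}$ obtained by fixing the coins and all but one record.

### 3.1 From a Robust Test to a Score

**Lemma 3.1.** *Suppose that $T$ separates $P$ from $Q$. Given $T$ and simulators for $P$ and $Q$, one can find, with probability $1-\eta$ and in time $\mathrm{poly}(n,b,1/\beta,\log(1/\eta))$, a score $\psi$ with*
$$\Lambda_P(\psi)\le\tfrac1n\log(3\sqrt\beta)\qquad\text{and}\qquad\Lambda_Q(-\psi)\le\tfrac1n\log(3\sqrt\beta).$$
*Evaluating $\psi$ takes $O(n^2/\beta^2)$ table lookups and calls to restrictions of $T$. Moreover, $e^{|\psi^\pm|}\le B$ for some $B=\mathrm{poly}(n/\beta)$.*

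We call a score of this form *basic*. The construction maintains a labeling $\phi:\mathcal X\to[J]$. If the labels alone support a good robust test, we stop. Otherwise $T$ must use information that the labels miss, and a restriction of $T$ improves the labeling. Set
$$\gamma=\frac\beta{4n},\qquad J=\lceil3/\gamma\rceil,\qquad\xi=\frac{\gamma^2}{64J},\qquad R=\frac{P+Q}2 .$$
We need two ingredients.

**Huber's pair** [Hub65]**.** Let $\hat p,\hat q$ be strictly positive distributions on $[J]$. If $(1-\tau)\sum_j\max(\hat p_j,\hat q_j)\le1$, let $p'=q'$ be the distribution proportional to $\max(\hat p,\hat q)$. Otherwise choose $u,v\in(0,1)$ so that
$$p'=(1-\tau)\max(\hat p,u\hat q)\qquad\text{and}\qquad q'=(1-\tau)\max(\hat q,v\hat p)$$
have total mass 1. Such values exist by continuity and can be found by sorting the ratios $\hat q_j/\hat p_j$.

In both cases $p'=(1-\tau)\hat p+\tau c$ and $q'=(1-\tau)\hat q+\tau c'$ for some distributions $c,c'$. Put $\rho=\sum_j\sqrt{p'_jq'_j}$.

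In the second case, $q'/p'$ equals $\hat q/\hat p$ clipped to $[v,1/u]$. The distribution $c$ is supported where $q'/p'=1/u$, and $c'$ is supported where $q'/p'=v$. Hence $a=\frac12\log(q'/p')$ satisfies
$$(1-\tau)\mathbb E_{\hat p}e^{a}+\tau e^{\max a}=\rho=(1-\tau)\mathbb E_{\hat q}e^{-a}+\tau e^{-\min a}.\tag{4}$$

**A record for each label.** Let $\Gamma_j$ be the output distribution of the following procedure. Draw $\ell=\lceil J/\gamma\rceil$ records from $R$ and return the first with label $j$, or a fixed record if there is none. For a distribution $z$ on $[J]$, write $z\Gamma=\sum_jz_j\Gamma_j$.

> **Algorithm 1 (Test-to-score).** Start with a constant labeling $\phi$, and repeat the following at most $\lceil1/\gamma^2\rceil$ times.
>
> 1. Using fresh samples, estimate the label probabilities under $P$ and $Q$ to within $\xi$ by empirical frequencies. Add $\xi$ to each and divide by $1+J\xi$, obtaining $\hat p$ and $\hat q$.
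> 2. Compute Huber's pair. If $\rho^{2n}\le8\beta$, return $\psi(x)=a_{\phi(x)}$ with bounds $\min a$ and $\max a$.
> 3. Let $P'=(1-\tau)P+\tau c\Gamma$. Draw a restriction $f_0$ of $T$ with a uniformly random free position, earlier records from $p'\Gamma$, later records from $P'$, and fresh coins. Draw $f_1$ in the same way from $q'\Gamma$ and $Q'=(1-\tau)Q+\tau c'\Gamma$.
> 4. *Split:* let $\phi_+=(\phi,f_0,f_1)$.
> 5. *Merge:* for each cell $E$ of $\phi_+$, estimate $P(E)$ and $Q(E)$ to within $\xi$ by fresh empirical frequencies. Let $\hat h_E$ be the difference of the two estimates divided by their sum, with $0/0=0$. The new label of every $x\in E$ is $\hat h_E$ rounded to the nearest multiple of $\gamma$.

Step 5 produces at most $J$ labels, which we identify with elements of $[J]$.

*Proof of Lemma 3.1.* Call a batch of estimates *good* if all of its errors are at most $\xi$. By Hoeffding's inequality, $O(\xi^{-2}\log(J/\eta'))$ samples make a batch good with probability $1-\eta'$. Let $p,q,r$ be the true label distributions under $P,Q,R$. If Step 1 is good, then
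$$p\le(1+J\xi)\hat p\qquad\text{and}\qquad q\le(1+J\xi)\hat q.\tag{5}$$

*The output is correct.* Suppose the algorithm stops after a good Step 1. Then $\rho<1$, so we are in the second case of Huber's pair. By (4) and (5),
$$e^{n\Lambda_P(\psi)}\le(1+J\xi)^n\rho^n\le e^{nJ\xi}\sqrt{8\beta}\le3\sqrt\beta .$$
The same holds for $\Lambda_Q(-\psi)$. All entries of $p'$ and $q'$ lie in $[\xi/4,1]$, so we can take $B=2/\sqrt\xi$. Each round adds two restrictions and one table to the computation of $\phi$.

*A potential.* Let $h=(P-Q)/(P+Q)$, so that $P=(1+h)R$ and $Q=(1-h)R$. Let $h_\phi=\mathbb E_R[h\mid\phi]$, and let $\|\cdot\|_R$ be the norm of $L^2(R)$. The potential is $\|h_\phi\|_R^2\in[0,1]$. Splitting increases it by exactly $\|h_{\phi_+}-h_\phi\|_R^2$.

*Splitting gains $4\gamma^2$ in expectation.* Suppose Step 1 is good and $\rho^{2n}>8\beta$. Applying $\Gamma$ to each of $n$ labels and then running $T$ is a test between $(p')^n$ and $(q')^n$. Its two error probabilities sum to at least
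$$\sum\min\big((p')^n,(q')^n\big)\ge\rho^{2n}/2>4\beta,$$
where the first inequality is Cauchy–Schwarz. One of them therefore exceeds $2\beta$. By symmetry, assume that $T$ outputs 1 with probability more than $2\beta$ on $(p'\Gamma)^n$.

On $(P')^n$, the test outputs 1 with probability at most $\beta$, because $P'$ is a contamination of $P$. Also $p'\Gamma-P'=(1-\tau)(\hat p\Gamma-P)$. Passing from one product distribution to the other, one coordinate at a time, gives
$$\mathbb E_{f_0}\langle f_0,\hat p\Gamma-P\rangle\ge\beta/n=4\gamma .$$

Let $\bar P=\sum_jp_jR(\cdot\mid\phi=j)=(1+h_\phi)R$. By (5) and $p\le2r$,
$$\mathrm{TV}(\hat p\Gamma,\bar P)\le J\xi+\sum_j2r_j(1-r_j)^\ell\le J\xi+J/\ell\le2\gamma .$$
Hence $\mathbb E_{f_0}\langle f_0,\bar P-P\rangle\ge2\gamma$. Since $f_0$ is a $\{0,1\}$-valued function of $\phi_+$,
$$\langle f_0,\bar P-P\rangle=\mathbb E_R[f_0(h_\phi-h)]=\mathbb E_R[f_0(h_\phi-h_{\phi_+})]\le\|h_{\phi_+}-h_\phi\|_R .$$
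By Jensen's inequality, the expected gain is at least $4\gamma^2$.

*Merging loses at most $\gamma^2$.* Suppose Step 5 is good. Let $h_E$ be the value of $h_{\phi_+}$ on the cell $E$, and let $\hat r_E$ be the average of the two estimates for $E$. Then
$$R(E)\,|h_E-\hat h_E|\le|R(E)h_E-\hat r_E\hat h_E|+|\hat r_E-R(E)|\le2\xi .$$
There are at most $4J$ cells and $|h_E-\hat h_E|\le2$, so $\|h_{\phi_+}-\hat h\|_R^2\le16J\xi$.

The loss in potential is the squared distance from $h_{\phi_+}$ to the space of functions of the new label. The rounded version of $\hat h$ is such a function. The loss is therefore at most $2(\gamma/2)^2+32J\xi=\gamma^2$.

*Termination.* Let $\pi_t$ be the probability that round $t$ gets past Step 2. The expected change of the potential in round $t$ is at least
$$4\gamma^2(\pi_t-\eta')-\gamma^2\pi_t-\eta'\ge3\gamma^2\pi_t-2\eta' .$$
These changes sum to at most 1, and $\pi_t$ is nonincreasing. For $\eta'\le\gamma^2/4$, it follows that $\pi_t\le1/2$ in the last round. Thus a run returns a score with probability at least $1/2$.

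Make up to $\lceil\log_2(2/\eta)\rceil$ runs, and choose $\eta'$ small enough that all batches are good with probability $1-\eta/2$. This proves the lemma. ∎

### 3.2 From Two Distributions to Two Convex Sets

Put $\kappa=\frac1n\log\frac1{4\sqrt\beta}>0$.

**Lemma 3.2.** *Let $\mathcal Q_0$ and $\mathcal Q_1$ be convex, and suppose that $T$ separates every $P\in\mathcal Q_0$ from every $Q\in\mathcal Q_1$. Then some average $\psi$ of $\mathrm{poly}(n,b,1/\beta)$ basic scores satisfies*
$$\Lambda_P(\psi)\le-\kappa\quad\text{for all }P\in\mathcal Q_0,\qquad\Lambda_Q(-\psi)\le-\kappa\quad\text{for all }Q\in\mathcal Q_1 .$$
*If each set is the convex hull of at most $K$ distributions with simulators, then $\psi$ can be found with probability $1-\eta$ in time $\mathrm{poly}(n,b,K,1/\beta,\log(1/\eta))$. This uses $\mathrm{poly}(n/\beta)\log(2K)$ applications of Lemma 3.1.*

*Proof.* Separation is preserved under limits, so we may assume that both sets are closed. Run one copy of the rule in Fact 2.1 on each set, viewed as a set of distributions on $2^b$ points.

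In round $t$, the two copies choose $P_t$ and $Q_t$, and Lemma 3.1 supplies a basic score $\psi_t$ for this pair. Give the first copy the gain vector $(1-\tau)e^{\psi_t}+\tau e^{\psi_t^+}$, which takes values in $[0,B]$. Its inner product with $P$ is $e^{\Lambda_P(\psi_t)}$. Give the second copy the corresponding vector for $-\psi_t$.

After $s=O(B^2n^2b/\beta)$ rounds, the regret term is at most $\sqrt\beta/(2n)$. Let $\psi=\frac1s\sum_t\psi_t$ and $Z=(3\sqrt\beta)^{1/n}$. By convexity, every $P\in\mathcal Q_0$ satisfies
$$e^{\Lambda_P(\psi)}\le\frac1s\sum_te^{\Lambda_P(\psi_t)}\le Z+\frac{\sqrt\beta}{2n}.$$
Since $Z\ge3\sqrt\beta$, we have $e^{-\kappa}=Z(4/3)^{1/n}\ge Z+0.8\sqrt\beta/n$. This proves the bound for $\mathcal Q_0$, and the bound for $\mathcal Q_1$ is symmetric.

For the second claim, run multiplicative weights on the $K$ generators instead. Then $P_t$ and $Q_t$ are explicit mixtures and can be simulated, and $\log(2K)$ replaces $b$ in the number of rounds. Estimate each generator's gain by sampling, to within $\sqrt\beta/(8n)$. This adds at most $\sqrt\beta/(4n)$ to the bound above, which is within the available slack. ∎

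### 3.3 Robust to Private

Fix a $(\tau,\beta,\alpha)$-robust estimator $\mathcal A$ and a convex $(\alpha,\tau)$-cover. Call $i$ and $j$ *far* if $\|\mu_i-\mu_j\|>4\alpha$.

For a far pair, the test $\mathbf 1\{\|\mathcal A(S)-\mu_j\|>2\alpha\}$ separates every member of $\mathcal P_j$ from every member of $\mathcal P_i$. Apply Lemma 3.2 once for each unordered far pair. This gives scores with $\psi_{ij}=-\psi_{ji}$ and
$$\Lambda_P(\psi_{ji})\le-\kappa\qquad\text{for all }P\in\mathcal P_j\text{ and all }i\text{ far from }j.\tag{6}$$
These scores and the points $\mu_j$ form the public table.

> **Algorithm 2 (Robust-to-private).** The input is $S=(x_1,\dots,x_m)$.
>
> 1. For each far pair $(j,i)$, writing $\psi=\psi_{ji}$, compute
> $$D_{ji}(S)=\frac{\sum_{l=1}^m\psi(x_l)+\tau m(\psi^++\psi^-)/2}{\psi^+-\psi^-}.$$
> 2. Let $c_j(S)$ be the maximum of $-\tau m/2$ and all $D_{ji}(S)$ with $i$ far from $j$.
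> 3. Return $\mu_j$ with probability proportional to $e^{-\varepsilon c_j(S)/2}$.

If the construction of a score fails to return one, we set the corresponding $D_{ji}$ to zero.

**Theorem 3.3 (Robust-to-private).** *Let $\mathcal A$ be $(\tau,\beta,\alpha)$-robust on $n$ records with $\beta\le1/64$, and suppose that the task has a convex $(\alpha,\tau)$-cover of size $N$. Let $\mathcal M$ denote Algorithm 2 on $m$ records.*

1. *Given its table, $\mathcal M$ runs in time $\mathrm{poly}(n,m,b,N,1/\beta)$. It is $\varepsilon$-DP, and for every $P\in\mathcal P$,*
$$\Pr_{S\sim P^m}\big[\|\mathcal M(S)-\mu(P)\|>7\alpha\big]\le N(4\sqrt\beta)^{m/n}+2Ne^{-\varepsilon\tau m/48}.\tag{7}$$
*This bound still holds if an adversary sees $S$ and replaces $\tau m/8$ records.*
2. *Suppose that the points $\mu_j$ are given and that each $\mathcal P_j$ is the convex hull of at most $K$ distributions with simulators. Then the table can be computed with probability $1-\eta$ in time $\mathrm{poly}(n,b,N,K,1/\beta,\log(1/\eta))$. Privacy holds whether or not this computation succeeds.*

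*Proof.* The running times follow from Lemma 3.2. Every score respects its declared bounds, whatever $\mathcal A$ returns. Changing one record therefore changes each $D_{ji}$, and hence each $c_j$, by at most 1. This proves privacy.

For accuracy, choose $j$ and $P^\circ\in\mathcal P_j$ with $\mathrm{TV}(P,P^\circ)\le\tau/16$. The distribution proportional to $\max(P,P^\circ)$ is a $\tau$-contamination of both. On this distribution, $\mathcal A$ is within $\alpha$ of both $\mu(P)$ and $\mu(P^\circ)$ with positive probability. Hence $\|\mu(P)-\mu_j\|\le3\alpha$. It suffices to bound the probability of selecting an index far from $j$.

Let $i$ be far from $j$, and write $\psi=\psi_{ji}$. For $Q\in\mathcal P_i$, (6) gives $-\psi^+\le\Lambda_Q(-\psi)\le-\kappa$, so $\psi^+>0$. Likewise $\psi^-<0$. By (2) and (6),
$$\log\mathbb E_{P^\circ}e^\psi\le-\frac{\kappa+\tau\psi^+}{1-\tau}\le-\kappa-\tau\psi^+ .$$
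For $S^\circ\sim(P^\circ)^m$, Markov's inequality now gives
$$\Pr\Big[\sum_{x\in S^\circ}\psi(x)>-\tau m\psi^+\Big]\le e^{-\kappa m}.$$
Outside this event, $D_{ji}(S^\circ)\le-\tau m/2$. This holds for all far $i$ at once, except with probability $Ne^{-\kappa m}=N(4\sqrt\beta)^{m/n}$.

Couple $S\sim P^m$ with $S^\circ$ record by record. By a Chernoff bound, they differ in at most $\tau m/8$ positions, except with probability $e^{-\tau m/48}$. After the adversary acts, the input $S'$ differs from $S^\circ$ in at most $\tau m/4$ positions.

On these events, $D_{ji}(S')\le-\tau m/4$ for every far $i$. Since $D_{ij}=-D_{ji}$, we obtain $c_j(S')\le-\tau m/4$, and $c_i(S')\ge\tau m/4$ for every far $i$. A far index is then selected with probability at most $Ne^{-\varepsilon\tau m/4}$. Adding the three failure probabilities gives (7). ∎

The pieces may have too many extreme points for part 2. If one can sample from a prior on the model, the table can still be computed in polynomial time, and it is accurate for most distributions under that prior (Appendix A).

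### 3.4 Private to Robust

The converse is the usual group-privacy argument [DL09, GH22, AUZ23]. We record the form that we need.

**Proposition 3.4 (Private-to-robust).** *An $(\varepsilon,\delta)$-DP estimator on $n$ records with error $\alpha$ and failure probability $\beta$ is $\big(\tau,\,e^{2\varepsilon\tau n}(\beta+\delta/\varepsilon),\,\alpha\big)$-robust.*

*Proof.* Draw a clean sample, and replace each record independently with probability $\tau$ by a draw from $C$. Condition on the $k$ replaced positions and their new values. By (1), the failure probability is at most $e^{\varepsilon k}(\beta+\delta/\varepsilon)$. Finally, $\mathbb Ee^{\varepsilon k}=(1+\tau(e^\varepsilon-1))^n\le e^{2\varepsilon\tau n}$. ∎

## 4 Implications of the Transformations

### 4.1 Equivalence between Efficient Private and Robust Estimation

The next corollary is the computational counterpart of the equivalence in [AUZ23]. It has the same logarithmic factor in $\tau$ and the same polynomial relation between the failure probabilities.

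**Corollary 4.1 (Equivalence).** *Let $\eta\le1/2$, and let $b$, $N$ and $1/\eta$ be at most polynomial in $n$. Suppose that $\tau=48\log(4N/\eta)/(n\varepsilon)\le1/2$ and that the task has a convex $(\alpha,\tau)$-cover of size at most $N$. Put $\beta=(\eta/8N)^2$. Then, on $n$ records:*

1. *an efficient $(\tau,\beta,\alpha)$-robust estimator yields an efficient $(\varepsilon,\eta,7\alpha)$-private estimator;*
2. *an efficient $(\varepsilon,\beta^{49},\alpha)$-private estimator is an efficient $(\tau,\beta,\alpha)$-robust estimator.*

*Proof.* For part 1, take $m=n$ in (7). Both terms equal $\eta/2$. For part 2, apply Proposition 3.4 and note that $e^{2\varepsilon\tau n}=(4N/\eta)^{96}\le\beta^{-48}$. ∎

If the hypothesis of Theorem 3.3(2) holds with polynomial $K$ and polynomial-time simulators, the corollary also holds for uniform algorithms. The failure probability in part 1 then becomes $2\eta$.

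### 4.2 Optimality among Efficient Estimators

At constant confidence, the transformation competes with every efficient private estimator, including those that satisfy only approximate DP.

**Corollary 4.2 (Optimality).** *Let $\tau=1/(n\varepsilon)\le1/2$, and suppose that the task has a convex $(\alpha,\tau)$-cover of polynomial size $N$. Suppose that some efficient $(\varepsilon,\varepsilon/1000)$-DP estimator on $n$ records has error $\alpha$ with probability $0.999$. Then there is an efficient robust estimator for which Algorithm 2 is efficient and $(\varepsilon,\eta,7\alpha)$-private on $O(n\log(2N/\eta))$ records.*

*Proof.* Since $e^2/500<1/64$, Proposition 3.4 shows that the given estimator is $(\tau,1/64,\alpha)$-robust. The bound (7) becomes $N2^{-m/n}+2Ne^{-m/(48n)}$. ∎

### 4.3 Limits of Black-Box Transformations

For a model with $N$ distributions and constant $\tau$, Theorem 3.3 uses $O((n+1/\varepsilon)\log N)$ records and polynomially many calls in $N$. With few calls, or without the simulators, the two terms multiply.

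**Proposition 4.3.** *Let $N\ge2$ and $1\le q\le2^{n/2}/100$, and let $b$ be sufficiently large. Let $\mathcal M$ be an algorithm without advice that reads $m$ records and makes at most $q$ calls to $\mathcal A$ and the simulators. Assume that either $q\le(N-1)/100$ or $\mathcal M$ never calls a simulator.*

*Consider all models of $N$ distributions with $\mu\in\{0,1\}$, and all $\mathcal A$ that recover $\mu$ with probability $1-2e^{-n/8}$ under $n/4$ adversarial replacements. Suppose that for all of them, $\mathcal M$ is $(\varepsilon,\varepsilon/100)$-DP and has error less than $1/2$ with probability $0.9$. Then*
$$m\ge\frac{0.4\,n}{\varepsilon\log(100q)}.$$

*Proof.* Choose uniformly random disjoint sets $V_k,W_k\subset\mathcal X$, for $k\in[N-1]$, all of the same size. Take them large, but with a union that is a negligible fraction of $\mathcal X$. Call their elements *marked*. Let $P_0$ be uniform on the unmarked records, with $\mu=0$. Let $P_k$ be uniform on $V_k\cup W_k$, with $\mu=1$.

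Let $\mathcal A$ return 1 if, for some $k$, its input contains more than $n/2$ distinct elements of $V_k\cup W_k$, at least one of them in $W_k$. Otherwise it returns 0. Under $P_0$, no $n/4$ replacements can make it return 1. Under $P_k$, with probability at least $1-2e^{-n/8}$, the sample has distinct records and more than $n/4$ of them lie in $W_k$. So $\mathcal A$ has the required guarantee.

Let $k$ be uniform in $[N-1]$, and let $t=\lceil(2m/n)\log(100q)\rceil\le m$. Consider four inputs:

- (a) $m$ samples from $P_0$;
- (b) $m$ uniform samples from $V_k$;
- (c) input (b) with $t$ random positions resampled from $W_k$;
- (d) $m$ samples from $P_k$.

Let $p_a,\dots,p_d$ be the corresponding probabilities that $\mathcal M$ outputs more than $1/2$. By accuracy, $p_a\le0.1$ and $p_d\ge0.9$.

We compare these inputs with two ideal experiments, in which all input records and simulator outputs are distinct random strings. In the first, $\mathcal A$ treats every record as unmarked except the outputs of the simulators for $P_1,\dots,P_{N-1}$. The second is the same, except that every query with more than $n/2$ distinct input records is answered 1.

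Inputs (a) and (b) can be coupled with the first experiment, and (c) and (d) with the second, until one of the following events occurs.

- A sample repeats an earlier string, or $\mathcal M$ uses a marked record that it was never given. This has probability at most $0.001$ for large $b$.
- In (b), (c) or (d), $\mathcal M$ calls the simulator for $P_k$. The ideal view is independent of $k$, so this has probability at most $0.01$.
- In (c) or (d), a query contains more than $n/2$ distinct input records and none lies in $W_k$. The ideal view is independent of which positions lie in $W_k$. This event therefore has probability at most $qe^{-tn/(2m)}\le0.01$ in (c), and at most $q2^{-n/2}\le0.01$ in (d).

Hence $p_b\le0.12$ and $p_c\ge0.85$. By (1), $0.85\le0.13\,e^{\varepsilon t}$, so $\varepsilon t\ge1.8$. Since $\varepsilon\le1$, it follows that $\varepsilon(2m/n)\log(100q)\ge0.8$. ∎

## 5 Improved Transformation for Linear Statistics

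A statistic on a convex model is *linear* if $\mu((1-\lambda)P+\lambda Q)=(1-\lambda)\mu(P)+\lambda\mu(Q)$. It need not be the mean of an efficiently computable function of the record. It may, for example, be the mean of a latent variable.

**Theorem 5.1.** *Let $\mathcal P$ be convex, let $\mu$ be real-valued and linear, and let $\mathcal A$ be $(\tau,1/64,\alpha)$-robust on $n$ records, with $\alpha>0$. There is a function $g:\mathcal X\to\mathbb R$, computable in time $\mathrm{poly}(n,b)$ from advice and calls to $\mathcal A$, whose values lie in an interval of length $4\alpha/\tau$. For all $P\in\mathcal P$, $m\ge1$ and $t>0$,*
$$\Pr_{S\sim P^m}\Big[\Big|\frac1m\sum_{x\in S}g(x)-\mu(P)\Big|>2\alpha+t\Big]\le2\exp\Big(-\frac{mt}{2n\alpha}\Big).$$

*Proof.* Put $\kappa_0=\frac1n\log\frac83$ and $\omega=3\alpha/(2\kappa_0)\le2n\alpha$. Define
$$H(\psi;P,Q)=\mu(Q)-\mu(P)+\omega\big(\Lambda_P(\psi)+\Lambda_Q(-\psi)\big).$$
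We claim that for every $P,Q\in\mathcal P$, either the zero score or some basic score gives $H\le3\alpha$. Let $\Delta=\mu(Q)-\mu(P)$. If $\Delta\le3\alpha$, the zero score works.

Otherwise, let $Q_u=(1-u)P+uQ$ and $\lambda=3\alpha/\Delta$. The test $\mathbf 1\{\mathcal A>\mu(P)+3\alpha/2\}$ separates $P$ from $Q_\lambda$. Let $\psi$ be the score that Lemma 3.1 gives for this pair, and set $F(u)=\Lambda_P(\psi)+\Lambda_{Q_u}(-\psi)$.

The function $F$ is concave, $F(0)\ge0$ by (3), and $F(\lambda)\le-2\kappa_0$. Hence $F(1)\le-2\kappa_0/\lambda=-\Delta/\omega$. This gives $H\le0$ and proves the claim.

The function $H$ is continuous, convex in $\psi$, and concave in $(P,Q)$. It extends continuously to the closure of $\mathcal P\times\mathcal P$. By the minimax theorem, some $\psi^*$ in the closed convex hull of these scores has $H(\psi^*;P,Q)\le3\alpha$ for all $P,Q$.

Each of these scores is a vector with $2^b+2$ entries of size $O(\log 2n)$. By Hoeffding's inequality and a union bound, some average $\psi$ of $\mathrm{poly}(n,b)$ of them is within $\kappa_0/3$ of $\psi^*$ in every entry. Then $H(\psi;P,Q)\le4\alpha$ for all $P,Q$, that is,
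$$\sup_P\big[\omega\Lambda_P(\psi)-\mu(P)\big]+\sup_Q\big[\omega\Lambda_Q(-\psi)+\mu(Q)\big]\le4\alpha .$$

Shift $\psi$ by a constant so that both suprema are at most $2\alpha$, and set $g=\omega\psi$. Taking $P=Q$ and using (3) gives $\omega(\psi^+-\psi^-)\le4\alpha/\tau$. By (2),
$$\mathbb E_P\,e^{\pm(g-\mu(P))/\omega}\le e^{2\alpha/\omega}.$$
Markov's inequality bounds each tail by $e^{-mt/\omega}$. ∎

**Corollary 5.2.** *Consider a real linear statistic on a convex model. Let $\tau=1/(n\varepsilon)$ for central $\varepsilon$-DP, and let $\tau=1/(300\,\varepsilon\sqrt n)$ for sequentially interactive local $\varepsilon$-DP. Assume $\tau\le1/2$. In either setting, on $n$ records:*

1. *an efficient $(\tau,1/64,\alpha)$-robust estimator yields an efficient private estimator with error $O(\alpha)$ and failure probability $1/500$;*
2. *an efficient private estimator with error $\alpha$ and failure probability $1/500$ is $(\tau,1/64,\alpha)$-robust.*

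*Proof.* For part 1 in the central setting, add Laplace noise of scale $4\alpha/(\tau n\varepsilon)=4\alpha$ to the average of $g$. In the local setting, each person adds Laplace noise of scale $4\alpha/(\tau\varepsilon)$ to $g(x)$. The average of these noises has standard deviation $O(\alpha)$.

Part 2 in the central setting is Proposition 3.4. In the local setting, the transcripts under $P^n$ and $(P')^n$ have KL divergence at most $4n(e^\varepsilon-1)^2\,\mathrm{TV}(P,P')^2$ [DJW18]. By Pinsker's inequality, contamination raises the failure probability by at most $\sqrt8\,\varepsilon\tau\sqrt n<0.01$. ∎

## 6 Applications

To apply Theorem 3.3, it is enough to exhibit a cover.

**Parametric models.** Let $\mathcal P=\{P_\theta:\theta\in[0,1]^D\}$, with $\mathrm{TV}(P_\theta,P_{\theta'})\le L\|\theta-\theta'\|_\infty$. For any statistic, the singletons on a grid form a cover of size $\lceil8L/\tau\rceil^D$. Suppose that $D$ is constant, $L/\tau$ is polynomial, and $P_\theta$ can be simulated and $\mu(P_\theta)$ evaluated. Then the whole transformation runs in uniform polynomial time and never evaluates a likelihood.

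**Semiparametric mixtures.** Let $P_{\theta,G}=\int P_{\theta,z}\,dG(z)$, where $G$ is an arbitrary distribution and the statistic is an identifiable parameter $\theta\in[0,1]^D$. Suppose that the Lipschitz condition above holds for every $z$. For fixed $\theta$, the set $\{P_{\theta,G}\}_G$ is convex, so the same grid gives a cover of the same size. Examples include random-effects models and regression in a fixed dimension with an unknown distribution of bounded covariates.

**Nonparametric models.** Let $\mathcal P$ be any convex model, and let $\mu$ be linear with values in a $d$-dimensional ball of radius $R$. Preimages of balls are convex, so $N\le(1+2R/\alpha)^d$. The condition on $\tau$ in Theorem 1.3 then matches that of [AUZ23] up to a constant factor. The same construction applies to Lipschitz functions of a fixed number of bounded linear statistics, such as variances. It also applies to quantiles, for which preimages of intervals are convex.

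**Many linear statistics.** Let $\mathcal P$ be convex and $\mu\in\mathbb R^d$ linear, and let $\mathcal A$ be $(\tau,1/64,\alpha)$-robust in $\ell_\infty$. Apply Theorem 5.1 to each coordinate, and add noise with density proportional to $\exp(-\varepsilon\tau m\|z\|_\infty/(4\alpha))$, as in [SU16]. The result is $\varepsilon$-DP by the triangle inequality.

The norm of the noise has a Gamma distribution with shape $d$ and scale $4\alpha/(\varepsilon\tau m)$. The error is therefore $O(\alpha)$ with probability $1-\eta$ for
$$m=O\Big(n\log\frac{2d}\eta+\frac{d+\log(1/\eta)}{\tau\varepsilon}\Big).$$
Here the running time and the advice are polynomial in $d$.

## 7 Conclusions and Future Work

For tasks with a small convex cover, the equivalence between robustness and privacy survives the restriction to efficient estimators. The resulting private estimator reads its input only through sums of bounded scores.

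We do not obtain an efficient transformation for general high-dimensional models. Proposition 4.3 rules out a uniform black-box one that preserves the sample size. It would be useful to know which further structure permits an efficient search through an exponentially large cover, especially for Euclidean error.

Two quantitative questions also remain. Our polynomials are large, and we have not tried to reduce them. Keeping exactly $n$ records requires $\beta\ll1/N^2$, and we do not know whether a constant $\beta$ can be handled without the factor $\log N$ in the sample size.

## Appendix A. Computing the Table from a Prior

Let $\Pi$ be a distribution on pairs $(j,P)$ with $P\in\mathcal P_j$. A draw from $\Pi$ provides the index $j$, the point $\mu_j$, and a simulator for $P$.

**Theorem A.1.** *In the setting of Theorem 3.3, one can compute a table for Algorithm 2 from draws of $\Pi$ in time $\mathrm{poly}(n,b,N,1/\beta,1/\eta)$. The resulting algorithm is always $\varepsilon$-DP. With probability $1-\eta$, it satisfies (7) outside a set of $\Pi$-measure $\eta$.*

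*Proof.* We use sample compression [LW86]. Draw $K$ pairs from $\Pi$, and keep the indices $j$ that occur. Replace each kept piece by the convex hull of the distributions drawn from it. Construct the scores by Lemma 3.2, with total failure probability $\eta/2$.

Call $(j,P)$ *served* if $j$ is kept and $\Lambda_P(\psi_{ji})\le-\kappa$ for all kept $i$ far from $j$. When the construction succeeds, all $K$ drawn pairs are served. In that case, the proof of Theorem 3.3 with $P^\circ=P$ gives (7) for every served pair.

Attach to each drawn pair an independent stream of records, reserved for the applications of Lemma 3.1. Together, these applications read at most
$$D=\mathrm{poly}(n,N,1/\beta,\log(1/\eta))\,\log^2(2K)$$
records. Fix their internal coins. The table is then determined by the set of kept indices, the sequence $\iota\in[K]^D$ of streams that are read, and the contents of those streams. The multiplicative weights affect the table only through $\iota$.

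For a fixed set of indices and a fixed $\iota$, at least $K-D$ of the drawn pairs are independent of the resulting table. By a union bound, the probability that the table serves all drawn pairs but misses a set of measure more than $\eta$ is at most
$$2^NK^D(1-\eta)^{K-D}.$$
This is at most $\eta/2$ for some $K=\mathrm{poly}(n,N,1/\beta,1/\eta)$. ∎
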